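\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\td}{\mathrm d}
\newcommand{\tG}{\widetilde G}
\newcommand{\tmu}{\widetilde\mu}
\newcommand{\post}{\mu^\star}
\newcommand{\CB}{C_{\mathrm B}}
\newcommand{\CN}{C_{\mathrm N}}
\newcommand{\cost}{\mathcal C}
\newcommand{\rate}{\mathcal R}

\begin{document}

\title{Optimal Complexity of Pseudo-Marginal Sequential Monte Carlo via a Doubly Exponential Solver Hierarchy}
\author{Claude}
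\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many Bayesian inverse problems the forward map is available only through a stochastic solver, which at cost $S$ leaves a posterior bias of order $S^{-1}$. Mart\'inek, Hofstadler, Cox and Scheichl showed that hierarchical tempering accelerates pseudo-marginal Sequential Monte Carlo (SMC) by a factor proportional to the number $T$ of tempering stages. Their analysis needs the density of the solver noise, and the cost of an error $\eps$ remains of order $\eps^{-3}\log\eps^{-1}$. We determine the best possible acceleration. If the solver noise decays at the Monte Carlo rate, the optimal cost is of order $\eps^{-2}(\log\log\eps^{-1})^2$, which is below the usual multilevel cost $\eps^{-2}(\log\eps^{-1})^2$. Our sampler attains it without noise densities or coupled solver calls, and its leading constant depends neither on $T$ nor on the spectral gap of the mutation kernels. The matching lower bound holds for all adaptive algorithms that use independent solver calls. We also find the optimal cost for every other polynomial noise rate, including the case where no rate is assumed, and for unbiased solvers.
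\end{abstract}

\section{Introduction}

A basic task in a Bayesian inverse problem (BIP) is to compute expectations under the posterior $\post$. The likelihood involves a \emph{forward map} $G$, which often cannot be evaluated. In radiation transport, for instance, $G(u)$ is approximated by simulating particles. Such a \emph{stochastic solver} $\tG$ has an accuracy parameter $S$, which we identify with its cost. Inserting $\tG$ into the likelihood gives a random and, in general, biased estimator. Pseudo-marginal methods \cite{AR} remove the effect of the randomness but not of the bias, so they target an approximate posterior $\mu_S$; see \cite{LST}. Typically $\mu_S$ is at distance $O(S^{-1})$ from $\post$. An error $\eps$ then seems to require $\eps^{-2}$ samples, each of cost $\eps^{-1}$.

Mart\'inek, Hofstadler, Cox and Scheichl \cite{MHCS} let the accuracy grow geometrically along the $T$ stages of a tempered SMC sampler. Their main result \cite[Theorems 3.1 and 4.4]{MHCS} compares the cost $\cost_{\mathrm H}$ of this \emph{hierarchical} algorithm with the cost $\cost_{\mathrm S}$ of the \emph{standard} one, which uses the final accuracy throughout. For a growth factor $\gamma>1$ they prove
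\begin{equation}\label{eq:old}
\lim_{\eps\searrow0}\frac{\cost_{\mathrm S}}{\cost_{\mathrm H}}=T\,\frac{1-\gamma^{-1}}{1-\gamma^{-T}} .
\end{equation}
Both costs are of order $\eps^{-3}\log\eps^{-1}$. The proof assumes that the solver noise has known densities, and the reweighting proposed there for unknown densities is heuristic.

Other work gives partial improvements. The greedy waste-free sampler of Le Fay, Chopin and Vihola \cite[Theorem 3.4]{LCV}, which builds on \cite{DC}, costs $O(\eps^{-3})$ when it is run at a fixed accuracy of order $\eps^{-1}$. Multilevel Monte Carlo \cite{Giles} can lower the exponent. If the bias is $O(S^{-1})$ and the level differences have variance $O(S^{-\alpha})$, it costs $O(\eps^{\alpha-3})$ for $\alpha<1$, $O(\eps^{-2}(\log\eps^{-1})^2)$ for $\alpha=1$, and $O(\eps^{-2})$ for $\alpha>1$. Multilevel SMC was analyzed in \cite{BJLTZ} for densities that can be evaluated, with uniformly bounded weights and uniformly mixing kernels. In \cite{FJLV}, a coarse pseudo-marginal chain is corrected by importance weights built from coupled approximations. For smooth functions of a mean that can be sampled without bias, debiasing gives the rate $\eps^{-2}$ \cite{BG}; see also \cite{CCDR} for log-concave sampling from unbiased queries. A biased solver with Monte Carlo noise falls into the critical case $\alpha=1$. To our knowledge, neither an improvement on the factor $(\log\eps^{-1})^2$ nor a matching lower bound was known for this problem.

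The idea behind our improvement is the following. The likelihood estimator at accuracy $S$ has noise of size $S^{-1/2}$, but its mean is much closer than that to the exact likelihood. Averaging $S'/S$ calls at accuracy $S$ costs about as much as one call at accuracy $S'$, and it remains about as accurate in mean square up to $S'=S^{1+\theta}$, for some $\theta>0$. Consecutive levels can therefore be this far apart, and $O(\log\log\eps^{-1})$ levels suffice. For $\alpha=1$ this replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
\frac{\text{cost of standard SMC}}{\text{cost of our sampler}}\ \ge\ c\,T\,\frac{\eps^{-1}\log\eps^{-1}}{(\log\log\eps^{-1})^2}.
\end{equation}

\medskip\noindent
Our contributions are these.
\begin{enumerate}
\item We give a sampler that needs no noise densities, no coupling of solver calls and no bound on the potential, and we prove a finite-sample error bound for it -- see Theorem~\ref{th:error}.
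\item We bound its cost for every noise rate $\alpha\ge0$, and in particular prove \eqref{eq:new} -- see Theorem~\ref{th:cost}. For $0<\alpha\le1$ the leading term is free of $T$ and of the spectral gap. The case $\alpha=0$ uses only hypotheses of \cite{MHCS}, and there the upper bound is essentially that of \cite{LCV}.
\item We prove matching lower bounds for every $\alpha\ge0$ -- see Theorem~\ref{th:lower}. The factor $(\log\log\eps^{-1})^2$ is necessary for $\alpha=1$, and without a noise rate the cost $\eps^{-3}$ cannot be improved.
\item For unbiased Monte Carlo solvers, a control variate lowers the cost to $O(\eps^{-2})$ -- see Theorem~\ref{th:unbiased}. This covers the class of problems for which \cite{MHCS} verifies its assumptions.
\end{enumerate}

Section~\ref{sec:bip} fixes the setting and Section~\ref{sec:alg} describes the sampler. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds. Section~\ref{sec:appl} treats concrete classes of solvers. Technical proofs are collected in the appendices.

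\section{Bayesian inverse problems with stochastic solvers}\label{sec:bip}

We work in the framework of \cite{MHCS}. Let $\mu_0$ be a prior on a Polish space $\mathcal U$, let $G:\mathcal U\to\mathbb R^m$ be measurable, let $y\in\mathbb R^m$ be the data, and let $\Gamma$ be a positive definite covariance matrix. The posterior is
\[
\post=z^{-1}L\,\mu_0,\qquad L(u)=\exp\bigl(-\tfrac12\|y-G(u)\|_{\Gamma^{-1}}^2\bigr),\qquad z=\mu_0(L).
\]
Let $\mathcal F_b$ be the set of measurable functions $f:\mathcal U\to[-1,1]$. We seek an estimator $\widehat\mu(f)$ with
\begin{equation}\label{eq:goal}
\P\bigl(|\widehat\mu(f)-\post(f)|\le\eps\bigr)\ge\tfrac34\qquad\text{for each }f\in\mathcal F_b .
\end{equation}
Throughout, $a\lesssim b$ means that $a\le Cb$ for an absolute constant $C$.

\subsection{Randomized likelihoods and tempering}

A stochastic solver consists of a Polish noise space $\mathcal E$, a measurable map $\tG:\mathcal U\times\mathcal E\to\mathbb R^m$, and Markov kernels $\kappa_S$ from $\mathcal U$ to $\mathcal E$. A \emph{call} at $u$ with accuracy $S\ge1$ draws a fresh $e\sim\kappa_S(u,\cdot)$ and returns $\tG(u,e)$. The randomized likelihood is
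\[
\ell(u,e)=\exp\bigl(-\tfrac12\|y-\tG(u,e)\|_{\Gamma^{-1}}^2\bigr)\in(0,1].
\]
Given a schedule $0=\beta_0<\dots<\beta_T=1$, define probability measures on $\mathcal U\times\mathcal E$ by
\[
\tmu_t^S=z_{t,S}^{-1}\,\ell^{\beta_t}\,(\mu_0\otimes\kappa_S).
\]
We abbreviate $\tmu^S=\tmu^S_T$ and $z_S=z_{T,S}$, and write $\mu_S$ for the $u$-marginal of $\tmu^S$. For $t\ge1$ we are given a mutation kernel $P_{t,S}$ that leaves $\tmu_t^S$ invariant, for example a pseudo-marginal Metropolis--Hastings (PMMH) kernel. A state $(u,e)$ is stored together with its solver value. Each call at accuracy $S$ and each transition of $P_{t,S}$ costs $S$. As in \cite{MHCS}, other operations are not charged.

\subsection{Measuring the solver noise}

For probability measures with densities $p,p'$ with respect to a measure $\lambda$, and for $1\le r\le4$, let
\[
\Delta_r(p,p')=\int\Bigl(\frac{|p-p'|}{p+p'}\Bigr)^r(p+p')\,\td\lambda ,
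\]
with $0/0=0$. This does not depend on $\lambda$, so we also use the measures themselves as arguments. Note that $\Delta_1$ is the $L^1$ distance.

\begin{lemma}\label{lem:div}
Let $1\le r\le4$ and $2<q\le4$.
\begin{enumerate}
\item[(a)] $\Delta_r$ is at most $2$ and nonincreasing in $r$. Moreover,
\[
\Delta_2\le2\Delta_q^{2/q},\qquad \Delta_2\le\Delta_1^{(q-2)/(q-1)}\Delta_q^{1/(q-1)}.
\]
\item[(b)] With $h=\|p^{1/r}-p'^{1/r}\|_{L^r(\lambda)}$ we have $2^{1-r}h^r\le\Delta_r(p,p')\le r^rh^r$. Hence $\Delta_r(p,p'')\lesssim\Delta_r(p,p')+\Delta_r(p',p'')$.
\item[(c)] The integrand of $\Delta_r$ is jointly convex in $(p,p')$.
\item[(d)] $\Delta_q(\tmu^S,\post\otimes\kappa_S)^{1/q}\le2q\,\|(\ell/L)^{1/q}-1\|_{L^q(\post\otimes\kappa_S)}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:upper}. We measure the solver noise by the left-hand side of (d). It is controlled by the relative error of the likelihood, averaged over the posterior.

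\section{A doubly exponential hierarchy}\label{sec:alg}

We first describe how two accuracies $S<S'$ are compared. Put $R=\lceil S'/S\rceil\ge2$. A \emph{block} is a vector $x=(u,e_1,\dots,e_R,e')$. Let $\lambda$ be the law of a block in which $u\sim\mu_0$ and, given $u$, the variables $e_i\sim\kappa_S(u,\cdot)$ and $e'\sim\kappa_{S'}(u,\cdot)$ are independent. Define
\[
\bar\ell(x)=\frac1R\sum_{i=1}^R\ell(u,e_i),\qquad \ell'(x)=\ell(u,e'),\qquad w=\frac{\ell'}{\bar\ell},\qquad
\pi=\frac{\bar\ell}{z_S}\lambda,\qquad \pi'=\frac{\ell'}{z_{S'}}\lambda .
\]
The $u$-marginals of $\pi$ and $\pi'$ are $\mu_S$ and $\mu_{S'}$. Moreover $\td\pi'/\td\pi\propto w$, and $w$ can be computed from solver values alone.

A \emph{fine block} is obtained from $(u,e')\sim\tmu^{S'}$ by filling in the other coordinates with fresh calls. Its law is $\pi'$. A \emph{coarse block} is obtained in the same way from $(u,e_1)\sim\tmu^S$. Its $\lambda$-density is $\ell(u,e_1)/z_S$, so by symmetry in $e_1,\dots,e_R$ the pair $(u,w)$ has the same law as under $\pi$. Filling in a block costs at most $3S'$.

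Write $f(x)=f(u)$, and set
\[
\psi(x,x')=\frac{w(x')-w(x)}{w(x')+w(x)},\qquad D(x,x')=\bigl(f(x')-f(x)\bigr)\psi(x,x').
\]
For independent coarse blocks $X_1,X_2$ and an independent fine block $X'$, define
\begin{equation}\label{eq:AB}
A=D(X_1,X_2),\qquad B=\bigl(D(X_1,X')-D(X_1,X_2)\bigr)\,\psi(X_2,X').
\end{equation}

\begin{lemma}\label{lem:swap}
$\E A+\E B=\mu_{S'}(f)-\mu_S(f)$.
\end{lemma}

\begin{proof}
Both variables depend on the blocks only through $(u,w)$, so we may take $X_1,X_2\sim\pi$. The density of $(1-\psi)\,\pi\otimes\pi'$ with respect to $\pi\otimes\pi$ is proportional to $w(x)w(x')/(w(x)+w(x'))$, which is symmetric. Hence, for every bounded measurable $h$,
\begin{equation}\label{eq:swap}
\iint\bigl(h(x')-h(x)\bigr)\psi(x,x')\,\pi(\td x)\pi'(\td x')=\pi'(h)-\pi(h).
\end{equation}
Conditioning on $X_1$ and taking $h=D(X_1,\cdot)$ gives $\E B=\E D(X_1,X')-\E A$. Taking $h=f$ gives $\E D(X_1,X')=\mu_{S'}(f)-\mu_S(f)$.
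\end{proof}

The numbers $(1\pm\psi)/2$ are the weights of the infinite swapping method \cite{DLPD}. Samples from two adjacent posteriors are also used in \cite{HQS} to keep multilevel weights bounded. We apply \eqref{eq:swap} twice for the following reason. The term $A$ carries most of the variance, but it needs Markov transitions only at the cheap accuracy. The term $B$ needs expensive transitions, but it is of second order in $\psi$.

Tempering is used only to initialize the chains. Algorithm~\ref{alg:temper} is waste-free SMC \cite{DC} with a single chain, used as a warm start in the manner of \cite{LCV}. Algorithm~\ref{alg:main} is the full sampler. In it, $A_j$ and $B_j$ denote \eqref{eq:AB} for the pair $(S_{j-1},S_j)$, and $F=f(u)$ with $(u,e)\sim\tmu^{S_0}$. We put
\[
\mathcal Y=\{F,A_1,B_1,\dots,A_J,B_J\}.
\]

\begin{algorithm}[ht]
\caption{Tempering at accuracy $S$ with chain length $n$}\label{alg:temper}
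\begin{enumerate}
\item Draw $n$ independent points from $\mu_0\otimes\kappa_S$.
\item For $t=1,\dots,T$, select one of the $n$ current points with probability proportional to $\ell^{\beta_t-\beta_{t-1}}$. If $t<T$, replace the current points by the first $n$ states of a $P_{t,S}$-chain started at the selected point.
\item Return the point selected at stage $T$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Sampler with accuracies $S_0<\dots<S_J$ and integers $n$, $M$, $(N_Y)_{Y\in\mathcal Y}$}\label{alg:main}
\begin{enumerate}
\item Assign one chain of accuracy $S_0$ to $F$. Assign two chains of accuracy $S_{j-1}$ to $A_j$. Assign two chains of accuracy $S_{j-1}$ and one of accuracy $S_j$ to $B_j$.
\item Initialize these $1+5J$ chains by independent runs of Algorithm~\ref{alg:temper}.
\item For each $Y\in\mathcal Y$, repeat the following $N_Y$ times. Advance each chain of $Y$ by $M$ transitions of $P_{T,S}$, where $S$ is its accuracy. If $Y\ne F$, fill in the current states to blocks with fresh calls. Evaluate $Y$.
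\item Return $\widehat\mu(f)=\sum_{Y\in\mathcal Y}\overline Y$, where $\overline Y$ is the average of the $N_Y$ values of $Y$.
\end{enumerate}
\end{algorithm}

The output is a signed empirical measure that does not depend on $f$. The following is our main result. The noise rate $\alpha$ is defined in Assumption~\ref{ass:main} below, and $\alpha=1$ is the Monte Carlo rate.

\begin{theorem}[Optimal complexity gain]\label{th:main}
Under Assumption~\ref{ass:main}, Algorithm~\ref{alg:main} achieves \eqref{eq:goal} at cost $\cost(\eps)=O(\rate(\eps))$, where
\begin{equation}\label{eq:rate}
\rate(\eps)=\begin{cases}
\CB\,\rho^{-1}\eps^{-3},&\alpha=0,\\
\CN\CB^{1-\alpha}\,\eps^{\alpha-3},&0<\alpha<1,\\
\CN\,\eps^{-2}(\log\log\eps^{-1})^2,&\alpha=1,\\
\eps^{-2},&\alpha>1.
\end{cases}
\end{equation}
In particular $\cost_{\mathrm H}/\cost\to\infty$ as $\eps\searrow0$. In each case, no algorithm based on independent solver calls has a worst-case cost of smaller order in $\eps$.
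\end{theorem}

Theorems~\ref{th:cost} and~\ref{th:lower} are the precise versions of the two halves.

\section{Complexity analysis without known densities}\label{sec:upper}

\begin{assumption}\label{ass:main}
There are $S_*\ge2$, $Z\ge1$, $\rho\in(0,1]$, $\CB,\CN>0$, $q\in(2,4]$ and $\alpha\ge0$ such that, for all $S\ge S_*$ and $1\le t\le T$,
\begin{align}
z_{t-1,S}/z_{t,S}&\le Z,\tag{H1}\label{H1}\\
\|P_{t,S}\|_{L^2_0(\tmu_t^S)}&\le1-\rho,\tag{H2}\label{H2}\\
\sup_{f\in\mathcal F_b}|\mu_S(f)-\post(f)|&\le\CB S^{-1},\tag{H3}\label{H3}\\
\Delta_q(\tmu^S,\post\otimes\kappa_S)^{2/q}&\le v(S):=\CN S^{-\alpha}.\tag{H4}\label{H4}
\end{align}
In \eqref{H2}, the norm is the operator norm on square-integrable functions of mean zero.
\end{assumption}

Conditions \eqref{H1} and \eqref{H3} are (A2) with $\gamma=1$ and (A3) of \cite{MHCS}. Condition \eqref{H2} is their lower bound on the absolute spectral gap, without reversibility. We drop their known densities, and also their conditions (A1) and (A2) with $\gamma>1$, which compare different accuracies. Condition \eqref{H4} is new. It is void for $\alpha=0$ and $\CN=2$, by Lemma~\ref{lem:div}(a). For $\alpha>0$ it follows from a moment bound on the solver error; see Proposition~\ref{prop:moments}.

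The next two lemmas are proved in Appendix~\ref{app:upper}. The first one permits the wide spacing of the levels: each term in $V_A$ is of smaller order than $v(S)$ when $0<\alpha\le1$ and $S'=S^{1+\theta}$.

\begin{lemma}\label{lem:var}
Assume \eqref{H3} and \eqref{H4}. There is an absolute constant $C_0$ such that, for $S_*\le S<S'$ and $f\in\mathcal F_b$,
\begin{align*}
\E A^2&\le V_A:=C_0\Bigl(v(S')+\frac{v(S)}R+v(S)^{q/2}+\Bigl(\frac{\CB}S\Bigr)^{\frac{q-2}{q-1}}v(S)^{\frac q{2(q-1)}}\Bigr),\\
\E B^2&\le V_B:=C_0\,v(S)^{q/2}.
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:temper}
Assume \eqref{H1} and \eqref{H2}, and let $S\ge S_*$. Algorithm~\ref{alg:temper} costs at most $TnS$. The law of its output is within $4ZT/(\rho n)$ of $\tmu^S$ in total variation.
\end{lemma}

We now fix the parameters. For $0<\eps\le2\CB/S_*$ let $S_{\max}=2\CB/\eps$ and $\theta=(q-2)/12$. Put $J=0$ if $\alpha=0$, and otherwise
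\[
J=\Bigl\lfloor\frac{\log(\log S_{\max}/\log S_*)}{\log(1+\theta)}\Bigr\rfloor .
\]
Set
\begin{equation}\label{eq:par1}
S_j=S_{\max}^{(1+\theta)^{j-J}},\qquad M=\lceil\rho^{-1}\rceil,\qquad n=\lceil32(1+5J)ZT/\rho\rceil .
\end{equation}
Thus $S_j=S_{j-1}^{1+\theta}$ and $S_J=S_{\max}$. If $\alpha>0$, then $S_*\le S_0<S_*^{1+\theta}$. One evaluation of $Y\in\mathcal Y$ costs at most $c_Y$, where
\[
c_F=MS_0,\qquad c_{A_j}=2MS_{j-1}+6S_j,\qquad c_{B_j}=12MS_j .
\]
Let $V_F=1$, and take $V_{A_j}$ and $V_{B_j}$ from Lemma~\ref{lem:var}. We use the usual multilevel allocation \cite{Giles},
\begin{equation}\label{eq:par2}
\Lambda=\sum_{Y\in\mathcal Y}\sqrt{V_Yc_Y},\qquad N_Y=\Bigl\lceil128\,\eps^{-2}\Lambda\sqrt{V_Y/c_Y}\Bigr\rceil .
\end{equation}

\begin{theorem}\label{th:error}
Let Assumption~\ref{ass:main} hold and let $0<\eps\le2\CB/S_*$. With the parameters \eqref{eq:par1} and \eqref{eq:par2}, Algorithm~\ref{alg:main} satisfies \eqref{eq:goal}. Its cost is deterministic and obeys
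\begin{equation}\label{eq:cost}
\cost(\eps)\lesssim\Lambda^2\eps^{-2}+(J+1)^2ZT^2\CB\,\rho^{-1}\eps^{-1}.
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that every chain starts from its invariant measure. By Lemma~\ref{lem:swap} the expectations telescope to $\E\widehat\mu(f)=\mu_{S_J}(f)$. By \eqref{H3}, this is within $\eps/2$ of $\post(f)$.

The averages $\overline Y$ are independent. Since $(1-\rho)^M<1/2$, Lemma~\ref{lem:chain} gives
\[
\operatorname{Var}\widehat\mu(f)\le\sum_{Y\in\mathcal Y}\frac{4V_Y}{N_Y}\le\frac{\eps^2}{32}.
\]
By Chebyshev's inequality, the error exceeds $\eps$ with probability at most $1/8$.

By Lemma~\ref{lem:temper} and the choice of $n$, the actual joint law of the $1+5J$ starting points is within $1/8$ of the stationary one in total variation. This proves \eqref{eq:goal}.

The cost is at most $128\Lambda^2\eps^{-2}+\sum_Yc_Y+(1+5J)TnS_J$, which gives \eqref{eq:cost}.
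\end{proof}

We compare with the costs $\cost_{\mathrm S}$ and $\cost_{\mathrm H}$ in \eqref{eq:old}. The samplers of \cite[Theorem 4.2]{MHCS} use $N\ge2\log(128T)\eps^{-2}$ particles, at least $\log(16NT)$ transitions per particle and stage, and final accuracy $2\CB/\eps$. Therefore
\begin{equation}\label{eq:oldcost}
\min\{\cost_{\mathrm S}/T,\ \cost_{\mathrm H}\}\ge8\CB\log(128T)\,\eps^{-3}\log\eps^{-1}.
\end{equation}

\begin{theorem}\label{th:cost}
In the setting of Theorem~\ref{th:error},
\[
\limsup_{\eps\searrow0}\frac{\cost(\eps)}{\rate(\eps)}\le C_1<\infty .
\]
The constant $C_1$ is absolute for $\alpha<1$, depends only on $q$ for $\alpha=1$, and is independent of $T$ and $Z$ for $\alpha>1$. Consequently there is $c>0$, independent of $T$ and $Z$, such that for all sufficiently small $\eps$,
\[
\min\Bigl\{\frac{\cost_{\mathrm S}}{T\cost},\ \frac{\cost_{\mathrm H}}{\cost}\Bigr\}\ge c\log(128T)\log\eps^{-1}\cdot
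\begin{cases}
\eps^{-\min(\alpha,1)},&\alpha\ne1,\\
\eps^{-1}(\log\log\eps^{-1})^{-2},&\alpha=1.
\end{cases}
\]
\end{theorem}

\begin{proof}
Since $J=O(\log\log\eps^{-1})$, the second term of \eqref{eq:cost} is $o(\eps^{-2})$. It remains to bound $\Lambda$. If $\alpha=0$, then $\Lambda^2=MS_{\max}\le4\CB/(\rho\eps)$, as required.

Let $\alpha>0$ and $\bar\alpha=\min(\alpha,1)$. In the rest of the proof, constants in $O(\cdot)$ do not depend on $\eps$, $j$, $T$ or $Z$. We have $V_Fc_F=O(1)$. Fix $j\ge1$ and write $S=S_{j-1}$, so that $S_j=S^{1+\theta}$. Since $1/R\le S/S_j$,
\[
S_j\bigl(v(S_j)+v(S)/R\bigr)\le\CN\bigl(S_j^{1-\alpha}+S^{1-\alpha}\bigr).
\]
Next, $q/2=1+6\theta$, and $q\le4$ gives
\[
\frac{q-2+\alpha q/2}{q-1}\ge\bar\alpha\Bigl(1+\frac{q-2}{2(q-1)}\Bigr)\ge\bar\alpha(1+2\theta).
\]
Hence $V_{B_j}$ and the last two terms of $V_{A_j}$ are $O(S^{-\bar\alpha(1+2\theta)})=O(S_j^{-\bar\alpha}S^{-\bar\alpha\theta})$. Also $c_{A_j}\le6S_j(1+MS^{-\theta})$ and $c_{B_j}=O(S_j)$. Together these give
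\begin{equation}\label{eq:level}
V_{A_j}c_{A_j}\lesssim\CN\bigl(S_j^{1-\alpha}+S^{1-\alpha}\bigr)+O\bigl(S_j^{1-\bar\alpha}S^{-\bar\alpha\theta}\bigr),\qquad
V_{B_j}c_{B_j}=O\bigl(S_j^{1-\bar\alpha}S^{-\bar\alpha\theta}\bigr).
\end{equation}
Because $S_j\ge2^{(1+\theta)^j}$, the sum $\sum_jS_j^{-r}$ is bounded uniformly in $\eps$ for each $r>0$. We now sum the square roots in \eqref{eq:level}.
\begin{itemize}
\item If $\alpha>1$, then $\Lambda=O(1)$.
\item If $\alpha=1$, then $\Lambda\lesssim\sqrt{\CN}\,J+O(1)$, and $J\sim\log\log\eps^{-1}/\log(1+\theta)$.
\item If $\alpha<1$, the levels $j<J$ contribute $O(JS_{J-1}^{(1-\alpha)/2})=o(S_J^{(1-\alpha)/2})$. Thus $\Lambda^2\lesssim(1+o(1))\,\CN S_{\max}^{1-\alpha}$.
\end{itemize}
This proves the first claim. The second follows from \eqref{eq:oldcost}.
\end{proof}

\section{Optimality among all adaptive algorithms}\label{sec:lower}

We consider algorithms that know $\mathcal U$, $\mu_0$, $y$, $\Gamma$, $f$ and the constants in Assumption~\ref{ass:main}, and that learn about $G$ through solver calls. The points, the accuracies and the number of calls may be chosen adaptively and at random.

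To include the known-density setting of \cite{MHCS}, our solvers have strictly positive noise densities $k_S(u,e)$. A call returns $\tG(u,e)$ and, at no extra cost, the values $k_{S'}(u,e)$ for all $S'$. The kernel $P_{t,S}$ is PMMH with independent proposals from the prior, so a transition amounts to one call. The samplers of \cite{MHCS} and Algorithm~\ref{alg:main} then belong to this class.

\begin{theorem}\label{th:lower}
Fix $\alpha\ge0$, $q\in(2,4]$, $\rho\in(0,1/3]$ and $\CB,\CN>0$, with $\CN=2$ if $\alpha=0$. For every sufficiently small $\eps$ there are a function $f\in\mathcal F_b$ and a finite family of problems, differing only in $G$ and $\tG$, with the following properties.
\begin{enumerate}
\item[(i)] For every tempering schedule, each problem satisfies Assumption~\ref{ass:main} with the given constants, $S_*=2$ and $Z=4/(3\rho)$. For every $\gamma\ge1$ it also satisfies $k_{\gamma S}/k_S\le\gamma^2$ and $z_{t-1,S}/z_{t,\gamma S}\le Z$, and hence (A1) and (A2) of \cite{MHCS}.
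\item[(ii)] Suppose an algorithm estimates $\post(f)$ to within $\eps$, with probability at least $3/4$, on each problem of the family. Then on one of them its expected cost is at least $c\,\rate(\eps)$, where $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

The proof uses the classical method of two fuzzy hypotheses \cite[Chapter 2]{Tsy}. We hide the answer in $I$ layers of random signs, where layer $j$ is visible only from accuracy $s_j$ on. For $\alpha=1$ there are of order $\log\log\eps^{-1}$ layers. They are spaced so that all lower layers together tell the algorithm no more, up to a constant, than the top visible one.

\paragraph{Construction.}
First let $\alpha\le1$. Put $b=\CB/16$ and
\[
a(s)=\min\bigl\{\tfrac18,\ \tfrac1{16}\sqrt{\CN}\,s^{-\alpha/2}\bigr\},\qquad
\omega=\begin{cases}3\rho,&\alpha=0,\\1,&\alpha>0.\end{cases}
\]
The layers have thresholds $s_1<\dots<s_I$ and amplitudes $\delta_j=b/s_j$.
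\begin{itemize}
\item If $\alpha<1$, let $I=1$ and $s_1=b/(16\eps)$.
\item If $\alpha=1$, let $s_1$ be a large constant, let $s_{j+1}=s_j^3$, and let $I$ be maximal with $\delta_I\ge16\eps$. Then $I\sim\log\log\eps^{-1}/\log3$.
\end{itemize}
In both cases we may assume that $s_1$ is so large that
\begin{equation}\label{eq:s1}
s_1\ge\max\{2,\ 16b,\ 2\CN/b^2\},\qquad a(s)=\tfrac1{16}\sqrt{\CN}\,s^{-\alpha/2}\ge2b/s\quad\text{for }s\ge s_1 .
\end{equation}
For $\alpha>1$ we take instead $a\equiv0$, $\omega=1$, $I=1$, $s_1=0$ and $\delta_1=1/8$. In every case $\sum_j\delta_j\le1/8$, and $\delta_j\ge16\eps$ for small $\eps$.

Let $\mu_0$ be uniform on $[-1,1]$ and let $f=\mathbf 1_{[0,1]}-\mathbf 1_{[-1,0)}$. Divide $[0,1]$ into $n$ equal cells, with $n$ to be chosen large. A problem is indexed by signs $\xi=(\xi_{ij})\in\{-1,1\}^{n\times I}$. Put $\xi_j(u)=\xi_{ij}$ on cell $i$, and $\xi_j(u)=0$ for $u<0$.

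The noise is $e=(s,\zeta,\chi)\in(0,\infty)\times[-1,1]\times\{0,1\}$. Under $\kappa_S$ its components are independent, $\chi$ is Bernoulli with mean $\omega$, and $s/S$ and $\zeta$ have the respective densities
\[
h(x)=\tfrac43\min(x^3,x^{-3}),\qquad\varphi(x)=\tfrac{15}{16}(1-x^2)^2 .
\]
With respect to the product of Lebesgue measure and the law of $(\zeta,\chi)$, we have $k_S(u,e)=S^{-1}h(s/S)$. Direct integration and Jensen's inequality give
\begin{equation}\label{eq:smom}
\E s=\tfrac85S,\qquad\E s^{-r}\le S^{-r}\quad\text{for }0\le r\le2 .
\end{equation}
Finally, take $m=1$, $y=0$, $\Gamma=1$, $\tG=\sqrt{-2\log\ell}$ and $G=\sqrt{-2\log L}$, where
\begin{align*}
\ell(u,e)&=\chi\Bigl(\frac12+\sum_{j:\,s_j\le s}\delta_j\xi_j(u)+a(s)\zeta\Bigr)+(1-\chi)\frac\omega2,\\
L(u)&=\omega\Bigl(\frac12+\sum_{j=1}^I\delta_j\xi_j(u)\Bigr)+(1-\omega)\frac\omega2 .
\end{align*}
Both functions take values in $[\omega/4,3/4]$.

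\begin{proof}[Proof of Theorem~\ref{th:lower}]
Part (i) is verified in Appendix~\ref{app:lower}. For (ii), suppose that the expected cost is at most $W$ on each problem. Stop the algorithm, with output $0$, before its cost would exceed $20W$. It then makes at most $20W$ calls. By Markov's inequality, it still succeeds with probability at least $0.7$.

\emph{Two hypotheses.} Put $d=8\eps/I$ and $\sigma_j=d/\delta_j\le1/2$. Under $\P_0$ the signs are independent with mean zero. Under $\P_1$ they are independent with $\E_1\xi_{ij}=\sigma_j$. We have
\[
\post(f)=\frac{\Xi}{2-\omega+\Xi},\qquad\Xi=\frac1n\sum_{i,j}\delta_j\xi_{ij}.
\]
As $n\to\infty$, $\Xi$ tends in probability to $0$ under $\P_0$ and to $8\eps$ under $\P_1$. For small $\eps$ we can therefore fix $n$ so that
\[
\P_0\bigl(|\post(f)|<\eps/2\bigr)\ge0.98,\qquad\P_1\bigl(\post(f)>3\eps\bigr)\ge0.98 .
\]
The output then exceeds $3\eps/2$ with probability at most $0.32$ under $\P_0$ and at least $0.68$ under $\P_1$.

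\emph{A more informative solver.} Let every call reveal $s$ and $\chi$. If $\chi=0$, $s<s_1$ or $u<0$, let it also reveal $\zeta$; such a call says nothing about the signs. Otherwise let $i$ be the cell of $u$, and let $j$ be the largest index with $s_j\le s$. The call then reveals
\[
\xi_{i1},\dots,\xi_{i,j-1}\qquad\text{and}\qquad\delta_j\xi_{ij}+a(s)\zeta .
\]
These data determine the original answer, including the density values. The \emph{transcript} consists of all revealed data and the internal randomness of the algorithm. Let $\mathrm{KL}$ be the Kullback--Leibler divergence of its law under $\P_0$ relative to its law under $\P_1$. These laws are at total variation distance at least $1/3$, so Pinsker's inequality gives $\mathrm{KL}\ge2/9$.

As a function of $\xi$, the likelihood of a transcript is a product of factors that each involve one sign. Thus, under $\P_0$, the signs are conditionally independent given the transcript at any time. Let $\widehat\xi_{ij}$ be their conditional means. The likelihood ratio of the final transcript is
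\[
\E_0\Bigl[\prod_{i,j}(1+\sigma_j\xi_{ij})\Bigm|\text{transcript}\Bigr]=\prod_{i,j}(1+\sigma_j\widehat\xi_{ij}).
\]
We have $\E_0\widehat\xi_{ij}=0$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. Hence
\begin{equation}\label{eq:KL}
\tfrac29\le\mathrm{KL}\le\E_0Q,\qquad Q=\sum_{i,j}\sigma_j^2\,\widehat\xi_{ij}^{\,2}.
\end{equation}

\emph{The effect of one call.} Initially $Q=0$. Let $\alpha\le1$, and condition on the past and on $(s,\chi)$ for a call that concerns cell $i$ and layer $j$. Only $\widehat\xi_{i1},\dots,\widehat\xi_{ij}$ can change. If $j\ge2$, then $\alpha=1$, and by \eqref{eq:s1} the revealed signs increase $Q$ by at most
\[
\sum_{l<j}\sigma_l^2\le\frac{2d^2s_{j-1}^2}{b^2}\le\frac{d^2s_j}{\CN}\le\frac{d^2s}{\CN}.
\]
For the top layer, let $p$ be the current conditional probability that $\xi_{ij}=1$, and let $\varphi_\pm$ be the densities of $\pm\delta_j+a(s)\zeta$. If $p\in\{0,1\}$, then $\widehat\xi_{ij}$ does not change. Otherwise, since $\widehat\xi_{ij}$ is a martingale, Bayes' formula shows that the expected increase of its square is
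\[
4p^2(1-p)^2\int\frac{(\varphi_+-\varphi_-)^2}{p\varphi_++(1-p)\varphi_-}
\le\Delta_2(\varphi_+,\varphi_-)\le4\|\sqrt{\varphi_+}-\sqrt{\varphi_-}\|_2^2\le\frac{40\,\delta_j^2}{a(s)^2}.
\]
The first inequality uses $p\varphi_++(1-p)\varphi_-\ge p(1-p)(\varphi_++\varphi_-)$. The second is Lemma~\ref{lem:div}(b). The third holds because $\sqrt\varphi$, extended by zero, is absolutely continuous with $\|(\sqrt\varphi)'\|_2^2=5/2$.

Since $s\ge s_1$, the expected increase of $Q$ is therefore
\[
\lesssim d^2s^\alpha/\CN\le d^2s_1^{\alpha-1}s/\CN .
\]
Average over $(s,\chi)$ using \eqref{eq:smom}. A call of cost $S$ increases $Q$ in conditional expectation by $\lesssim\omega d^2s_1^{\alpha-1}S/\CN$. Summing over the calls and using \eqref{eq:KL}, we find
\[
W\gtrsim\frac{\CN\,s_1^{1-\alpha}I^2}{\omega\,\eps^2}\gtrsim\rate(\eps).
\]

If $\alpha>1$, a call reveals at most one sign. It increases $Q$ by at most $\sigma_1^2=(64\eps)^2$ and costs at least $1$. So \eqref{eq:KL} gives $W\gtrsim\eps^{-2}$, the classical Monte Carlo bound.
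\end{proof}

\begin{remark}
For $\alpha\le1$, Theorems~\ref{th:cost} and~\ref{th:lower} match in $\CB$, $\CN$ and $\rho$ as well as in $\eps$. The lower bound concerns independent calls. It does not cover algorithms that can inspect or reuse the internal random numbers of the solver.
\end{remark}

\section{Applications}\label{sec:appl}

\subsection{Solvers with moment bounds}

Conditions \eqref{H3} and \eqref{H4} can be read off from the solver error
\[
\eta(u,e)=\Gamma^{-1/2}\bigl(\tG(u,e)-G(u)\bigr).
\]
Neither boundedness nor regularity of $G$ is needed.

\begin{proposition}\label{prop:moments}
Let $q\in(2,4]$, and let the following bounds hold for all $S\ge S_*$.
\begin{enumerate}
\item[(i)] If $\|\min(1,|\eta|)\|_{L^q(\mu_0\otimes\kappa_S)}\le KS^{-\alpha/2}$, then \eqref{H4} holds with $\CN=4q^2K^2z^{-2/q}$.
\item[(ii)] If $\|\eta\|_{L^2(\mu_0\otimes\kappa_S)}\le KS^{-1/2}$ and $\int\bigl|\int\eta(u,e)\kappa_S(u,\td e)\bigr|\mu_0(\td u)\le K'S^{-1}$, then \eqref{H3} holds with $\CB=(K^2+2K')/z$.
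\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:lower}. Thus a solver with $L^q$ error $O(S^{-1/2})$ and bias $O(S^{-1})$ has $\alpha=1$. These are the typical rates of ratio estimators and interacting particle solvers.

\subsection{Unbiased Monte Carlo solvers}

For an unbiased solver, the debiasing literature \cite{BG} leads one to expect the cost $\eps^{-2}$. A small change to Algorithm~\ref{alg:main} achieves it. For a coarse block $x$ let
\[
g(x)=\bigl(y-\tG(u,e_1)\bigr)^{\mathsf T}\Gamma^{-1}\Bigl(\tG(u,e')-\frac1{R-1}\sum_{i=2}^R\tG(u,e_i)\Bigr),
\]
and replace $A$ by
\[
\widehat A=\bigl(f(X_2)-f(X_1)\bigr)\Bigl(\psi(X_1,X_2)-\tfrac12\bigl(g(X_2)-g(X_1)\bigr)\Bigr).
\]
This requires no additional calls.

\begin{theorem}\label{th:unbiased}
Assume \eqref{H1} and \eqref{H2}. Suppose that for some $q\in(2,4]$ and all $S\ge S_*$,
\[
\int\eta(u,e)\,\kappa_S(u,\td e)=0\quad\text{for all }u,\qquad\|\eta\|_{L^q(\mu_0\otimes\kappa_S)}\le KS^{-1/2}.
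\]
Then Algorithm~\ref{alg:main}, with $\widehat A_j$ in place of $A_j$ and suitable parameters, satisfies \eqref{eq:goal}, and $\limsup_{\eps\searrow0}\eps^2\cost(\eps)$ is bounded independently of $T$ and $Z$. The order $\eps^{-2}$ is optimal in this class.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{example}
In \cite[Example 6.1]{MHCS}, the solver adds centered Gaussian noise with covariance $\Sigma(u)/S$, conditioned on a Euclidean ball about the origin, and $\Sigma$ is bounded. The noise is symmetric, so the solver is unbiased. The conditioning only lowers the fourth moment of its norm, so the moment bound holds with $q=4$. Conditions \eqref{H1} and \eqref{H2} are verified in \cite[Propositions 6.2 and 5.6]{MHCS}. For this class, Theorem~\ref{th:unbiased} lowers the cost from order $\eps^{-3}\log\eps^{-1}$ to $O(\eps^{-2})$ with no further assumption.
\end{example}

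\section{Conclusions}

We have determined the order of the optimal cost of posterior expectations with a black-box stochastic solver, for every polynomial noise rate. Without a noise rate it is $\eps^{-3}$. At the Monte Carlo rate it is $\eps^{-2}(\log\log\eps^{-1})^2$, and it drops to $\eps^{-2}$ if the solver is unbiased. The iterated logarithm is thus exactly the worst-case price of a solver bias of order $S^{-1}$. For any positive noise rate, the speedup over hierarchical tempering grows polynomially in $\eps^{-1}$.

The results are theoretical. We have not optimized $\theta$ or the numerical constants, and our parameter choices require the constants in Assumption~\ref{ass:main}. Choosing the levels and sample sizes from observed variances, and testing the method on imaging problems, are natural next steps.

\begin{thebibliography}{99}
\bibitem{APSS} S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. \emph{Statistical Science} 32 (2017), 405--431.
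\bibitem{AR} C. Andrieu and G. O. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. \emph{The Annals of Statistics} 37 (2009), 697--725.
\bibitem{BJLTZ} A. Beskos, A. Jasra, K. Law, R. Tempone and Y. Zhou. Multilevel sequential Monte Carlo samplers. \emph{Stochastic Processes and their Applications} 127 (2017), 1417--1440.
\bibitem{BG} J. H. Blanchet and P. W. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. \emph{Proceedings of the Winter Simulation Conference} (2015).
\bibitem{CCDR} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342 (2026).
\bibitem{DC} H.-D. Dau and N. Chopin. Waste-free sequential Monte Carlo. \emph{Journal of the Royal Statistical Society Series B} 84 (2022), 114--148.
\bibitem{DLPD} P. Dupuis, Y. Liu, N. Plattner and J. D. Doll. On the infinite swapping limit for parallel tempering. \emph{Multiscale Modeling \& Simulation} 10 (2012), 986--1022.
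\bibitem{FJLV} J. Franks, A. Jasra, K. J. H. Law and M. Vihola. Unbiased inference for discretely observed hidden Markov model diffusions. arXiv:1807.10259 (2018).
\bibitem{Giles} M. B. Giles. Multilevel Monte Carlo methods. \emph{Acta Numerica} 24 (2015), 259--328.
\bibitem{HQS} V. H. Hoang, J. H. Quek and C. Schwab. Analysis of a multilevel Markov chain Monte Carlo finite element method for Bayesian inversion of log-normal diffusions. \emph{Inverse Problems} 36 (2020).
\bibitem{LCV} Y. Le Fay, N. Chopin and M. Vihola. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352 (2026).
\bibitem{LST} H. C. Lie, T. J. Sullivan and A. L. Teckentrup. Random forward models and log-likelihoods in Bayesian inverse problems. \emph{SIAM/ASA Journal on Uncertainty Quantification} 6 (2018), 1600--1629.
\bibitem{MHCS} J. Mart\'inek, J. Hofstadler, A. M. G. Cox and R. Scheichl. Reducing complexity of pseudo-marginal sequential Monte Carlo via hierarchical tempering. arXiv:2610.37082 (2026).
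\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendix

\section{Proofs and Auxiliary Results of Sections \ref{sec:bip} and \ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:div}]
Part (a) follows from $|p-p'|\le p+p'$ and H\"older's inequality for the measure $(p+p')\lambda$, which has mass $2$.

For (b), let $a\ge b\ge0$ with $a>0$. Then
\[
a^{1-1/r}(a^{1/r}-b^{1/r})\le a-b\le r\,a^{1-1/r}(a^{1/r}-b^{1/r}).
\]
Raise this to the power $r$ and use $a\le a+b\le2a$. The last claim of (b) follows from the triangle inequality in $L^r$.

For (c), the map $(x,s)\mapsto s|x/s|^r$ is the perspective of a convex function and hence convex.

For (d), note that nonzero vectors in a normed space satisfy
\begin{equation}\label{eq:normalize}
\Bigl\|\frac a{\|a\|}-\frac b{\|b\|}\Bigr\|\le\frac{2\|a-b\|}{\|b\|}.
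\end{equation}
Apply this to $\ell^{1/q}$ and $L^{1/q}$ in $L^q(\mu_0\otimes\kappa_S)$, and use the upper bound in (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Let $p=\bar\ell/z_S$ and $p'=\ell'/z_{S'}$, and put
\[
\tau=\frac{|p'-p|}{p'+p}=\tanh\Bigl(\frac12\Bigl|\log\frac{p'}p\Bigr|\Bigr).
\]
We have $\psi(x,x')=\tanh\bigl(\frac12\log(w(x')/w(x))\bigr)$ and $w\propto p'/p$. Since $\tanh$ is increasing and subadditive on $[0,\infty)$, it follows that $|\psi(x,x')|\le\tau(x)+\tau(x')$. Therefore
\[
|A|\le2\bigl(\tau(X_1)+\tau(X_2)\bigr),\qquad|B|\le4\bigl(\tau(X_1)+\tau(X_2)+\tau(X')\bigr)^2 .
\]
As $\pi(\tau^r)+\pi'(\tau^r)=\Delta_r(p,p')$, we obtain
\[
\E A^2\lesssim\Delta_2(p,p'),\qquad\E B^2\lesssim\Delta_4(p,p')\le\Delta_q(p,p').
\]

\emph{The bound for $B$.} Write $v=v(S)$ and $v'=v(S')\le v$. Consider the $\lambda$-densities
\[
p_i=\ell(u,e_i)/z_S,\qquad p_0=\E_\lambda[p_1\mid u],\qquad p^\star=L/z .
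\]
By \eqref{H4}, $\Delta_q(p_i,p^\star)\le v^{q/2}$ for $i\ge1$ and $\Delta_q(p',p^\star)\le(v')^{q/2}$. Lemma~\ref{lem:div}(c) and Jensen's inequality show that $\Delta_q(p,p^\star)$ and $\Delta_q(p_0,p^\star)$ are at most $v^{q/2}$. By Lemma~\ref{lem:div}(b),
\begin{equation}\label{eq:dq}
\Delta_q(p,p')\lesssim v^{q/2},\qquad\Delta_q(p_1,p_0)\lesssim v^{q/2}.
\end{equation}
The first of these proves the bound for $B$.

\emph{The bound for $A$.} Again by Lemma~\ref{lem:div}(b),
\[
\Delta_2(p,p')\lesssim\Delta_2(p,p_0)+\Delta_2(p_0,p^\star)+\Delta_2(p^\star,p').
\]
The function $p_0$ is the density of $\mu_S$ with respect to $\mu_0$. Because \eqref{H3} is uniform in $f$, it says that $\Delta_1(p_0,p^\star)\le\CB/S$. Lemma~\ref{lem:div}(a) thus gives
\[
\Delta_2(p_0,p^\star)\le(\CB/S)^{\frac{q-2}{q-1}}\,v^{\frac q{2(q-1)}},\qquad\Delta_2(p^\star,p')\le2v' .
\]

It remains to bound $\Delta_2(p,p_0)$. Take expectations under $p_0\lambda$. Given $u$, the variables $U_i=p_i/p_0$ are independent and identically distributed with mean $1$. Write $U_i-1=a_i+b_i$, where $a_i=\min(U_i-1,1)$ and $b_i=(U_i-2)_+$. Checking the cases $U_i\le2$ and $U_i>2$ shows that
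\[
a_i^2\le3\,\frac{(U_i-1)^2}{U_i+1},\qquad b_i\le27\,\frac{|U_i-1|^q}{(U_i+1)^{q-1}} .
\]
Let $\bar a$ and $\bar b$ be the averages of $a_i-\E[a_i\mid u]$ and $b_i-\E[b_i\mid u]$. Then $p/p_0-1=\bar a+\bar b$. For real $a,b$ we have
\[
\min\{|a+b|,(a+b)^2\}\le2a^2+2|b|,
\]
as one sees by treating $|b|\le1$ and $|b|>1$ separately. Hence
\[
\Delta_2(p,p_0)\le2\E\bar a^2+2\E|\bar b|\le\frac2R\,\E a_1^2+4\E b_1\le\frac6R\,\Delta_2(p_1,p_0)+108\,\Delta_q(p_1,p_0).
\]
By \eqref{eq:dq} and Lemma~\ref{lem:div}(a), this is $\lesssim v/R+v^{q/2}$.
\end{proof}

The following variance bound is standard.

\begin{lemma}\label{lem:chain}
Consider finitely many independent stationary Markov chains whose kernels have $L^2_0$-norm at most $1-\varrho$. Let $Y_k$ be a fixed square-integrable function of their states at time $k$ and of fresh randomness. Then
\[
\operatorname{Var}\Bigl(\frac1N\sum_{k=1}^NY_k\Bigr)\le\frac{2\operatorname{Var}Y_1}{\varrho N}.
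\]
\end{lemma}

\begin{proof}
Each kernel preserves the constants and the mean-zero functions. The $L^2_0$ space of the product chain is an orthogonal sum of tensor products of these subspaces, each with at least one mean-zero factor. So the product kernel $P$ also has $L^2_0$-norm at most $1-\varrho$.

Let $h$ be the centered conditional mean of $Y_1$ given the states. For $k\ge1$,
\[
|\operatorname{Cov}(Y_1,Y_{1+k})|=|\langle h,P^kh\rangle|\le(1-\varrho)^k\operatorname{Var}Y_1 .
\]
Summing the covariances gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:temper}]
The cost bound is immediate. For the error we adapt the usual bias estimate for self-normalized importance sampling; cf.~\cite{APSS}.

Suppose that the $n$ points entering stage $t$ form a stationary chain with marginal $\tmu_{t-1}^S$. For $t=1$ they are independent. Let $g_t=\td\tmu_t^S/\td\tmu_{t-1}^S$. Since $\ell\le1$, \eqref{H1} gives $g_t\le Z$, and hence $\tmu_{t-1}^S(g_t^2)\le Z$.

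For a measurable set $E$, let $\bar g$ and $\bar h$ be the averages of $g_t$ and $g_t(\mathbf 1_E-\tmu_t^S(E))$ over the points. Then $\E\bar g=1$, $\E\bar h=0$ and $|\bar h|\le\bar g$. By Lemma~\ref{lem:chain}, both variances are at most $2Z/(\rho n)$. The selected point lies in $E$ with probability $\tmu_t^S(E)+\E[\bar h/\bar g]$. The identity
\[
\bar h/\bar g=\bar h+\bar h(1-\bar g)+(\bar h/\bar g)(1-\bar g)^2
\]
and the Cauchy--Schwarz inequality give $|\E[\bar h/\bar g]|\le4Z/(\rho n)$.

The passage from one selected point to the next is a Markov kernel, so it does not increase total variation distance. The errors of the $T$ stages therefore add.
\end{proof}

\section{Proofs of Sections \ref{sec:lower} and \ref{sec:appl}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{th:lower}(i)]
\emph{Weights and normalizing constants.} From $\omega/4\le\ell\le3/4$ we get $z_{t-1,S}/z_{t,\gamma S}\le4/\omega\le4/(3\rho)$ for every $\gamma\ge1$. This includes \eqref{H1}. From $h(x/\gamma)\le\gamma^3h(x)$ we get $k_{\gamma S}/k_S\le\gamma^2$.

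\emph{Condition \eqref{H2}.} The density of $\tmu_t^S$ with respect to the proposal $\mu_0\otimes\kappa_S$ is at most $3/\omega$. Hence the independence sampler satisfies $P_{t,S}(x,\cdot)\ge(\omega/3)\tmu_t^S$. It is thus a mixture of exact sampling, with weight $\omega/3$, and another invariant kernel. Its $L^2_0$-norm is at most $1-\omega/3\le1-\rho$. It is also reversible and uniformly ergodic.

For $\alpha>1$ the solver is exact, so \eqref{H3} and \eqref{H4} hold trivially. Let $\alpha\le1$. By \eqref{eq:s1} and the monotonicity of $a$,
\begin{equation}\label{eq:tail}
\sum_{j:\,s_j>s}\delta_j\le\frac{2b}{\max(s,s_1)}\le a(s)\qquad\text{for all }s>0 .
\end{equation}

\emph{Condition \eqref{H3}.} Let $L_S(u)=\int\ell(u,e)\kappa_S(u,\td e)$. Since $\E\zeta=0$, \eqref{eq:tail} and \eqref{eq:smom} give $|L_S-L|\le2\omega b/S$. Apply \eqref{eq:normalize} in $L^1(\mu_0)$ with $z\ge\omega/4$. This yields $\Delta_1(\mu_S,\post)\le16b/S=\CB/S$.

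\emph{Condition \eqref{H4}.} There is nothing to prove for $\alpha=0$. Otherwise $\omega=1$, so $\ell,L\ge1/4$, and $|\ell-L|\le2a(s)$ almost surely by \eqref{eq:tail}. The mean value theorem gives
\[
q\,|(\ell/L)^{1/q}-1|\le\frac{|\ell-L|}{\min(\ell,L)}\le8a(s).
\]
Since $\alpha q/2\le2$, Lemma~\ref{lem:div}(d) and \eqref{eq:smom} yield
\[
\Delta_q(\tmu^S,\post\otimes\kappa_S)^{1/q}\le16\bigl(\E a(s)^q\bigr)^{1/q}\le\sqrt{\CN}\,S^{-\alpha/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
The map $x\mapsto\exp(-|x|^2/(2q))$ is $1$-Lipschitz with values in $(0,1]$. Hence $|\ell^{1/q}-L^{1/q}|\le\min(1,|\eta|)$, and (i) follows from Lemma~\ref{lem:div}(d).

The gradient and the Hessian of $x\mapsto\exp(-|x|^2/2)$ have norm at most $1$. With $L_S$ as above, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\|L_S-L\|_{L^1(\mu_0)}\le(K'+K^2/2)\,S^{-1}.
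\end{equation}
Now (ii) follows from \eqref{eq:normalize}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unbiased}]
By Proposition~\ref{prop:moments}, Assumption~\ref{ass:main} holds with $\alpha=1$. Enlarge $S_*$ so that $S_*\ge K^2/z$. Then $z_S\ge z/2$ for $S\ge S_*$, by \eqref{eq:taylor}. Use the parameters \eqref{eq:par1}, and fix consecutive accuracies $S$ and $S'=S^{1+\theta}$. Then $S^\theta\le R\le2S^\theta$.

For a coarse block, write $\eta_i=\eta(u,e_i)$ and $\eta'=\eta(u,e')$, and put
\[
r=\Gamma^{-1/2}\bigl(y-\tG(u,e_1)\bigr),\qquad H=(1+|r|)\max\{|\eta_1|,\dots,|\eta_R|,|\eta'|\}.
\]
The block has $\lambda$-density $\exp(-|r|^2/2)/z_S$, and $(1+|r|)^q\exp(-|r|^2/2)\lesssim1$. Hence
\begin{equation}\label{eq:H}
\E H^q\lesssim z^{-1}K^qR\,S^{-q/2}.
\end{equation}

Let $\check\eta$ be the average of $\eta_2,\dots,\eta_R$. Then $g=r\cdot(\eta'-\check\eta)$ and $|g|\le2H$. The calls $e_2,\dots,e_R,e'$ are fresh, so unbiasedness gives $\E[g\mid u,e_1]=0$. As $X_1$ and $X_2$ are independent, $\E\widehat A=\E A$.

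Next we show that $g$ approximates $\log w$. We have the exact identity
\[
\log\frac{\ell(u,e_i)}{\ell(u,e_1)}=r\cdot(\eta_i-\eta_1)-\tfrac12|\eta_i-\eta_1|^2,
\]
and likewise for $e'$. If $H\le1$, these quantities are at most $4H$ in absolute value. Expanding the exponential and the logarithm then gives
\[
|\log w-r\cdot(\eta'-\bar\eta)|\lesssim H^2,
\]
where $\bar\eta$ is the average of $\eta_1,\dots,\eta_R$. Since $\bar\eta-\check\eta=(\eta_1-\check\eta)/R$, it follows that
\[
|\log w|\lesssim H,\qquad|\log w-g|\lesssim H^2+H/R\qquad\text{on }\{H\le1\}.
\]

Put $\bar H=H(X_1)+H(X_2)$. On $\{\bar H\le1\}$, the inequality $|\tanh x-x|\le|x|^3$ gives $|\widehat A|\lesssim\bar H^2+\bar H/R$. On $\{\bar H>1\}$ we have $|\widehat A|\lesssim\bar H$. Since $2<q\le4$, in both cases $\widehat A^2\lesssim\bar H^q+\bar H^2/R^2$. By \eqref{eq:H}, Jensen's inequality and $q/2=1+6\theta$,
\[
S'\,\E\widehat A^2=O\bigl(S^{1+\theta}(RS^{-q/2}+R^{2/q-2}S^{-1})\bigr)=O\bigl(S^{-4\theta}+S^{-\theta(1-2/q)}\bigr),
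\]
with a constant that depends only on $K$ and $z$.

Use this bound for $V_{A_j}$ in \eqref{eq:par2}. The proof of Theorem~\ref{th:error} applies unchanged. Since $c_{A_j}=O(S_j)$, the terms $\sqrt{V_{A_j}c_{A_j}}$ have a bounded sum. So do the terms $\sqrt{V_{B_j}c_{B_j}}$, by \eqref{eq:level}. Thus $\Lambda$ is bounded independently of $\eps$, $T$ and $Z$, and \eqref{eq:cost} gives the upper bound.

The solvers constructed for $\alpha>1$ in Theorem~\ref{th:lower} are exact, and hence unbiased. They show that the order $\eps^{-2}$ cannot be improved.
\end{proof}

\end{document}
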